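\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\KT}{\mathit{KT}}

\begin{document}

\title{Worst-Case Number of Steals from Nearest Victims in Rooted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Steals from Nearest Victims}
\institute{}
\maketitle

\begin{abstract}
Motivated by locality-aware schedulers, we study work stealing on rooted trees when an adversary decides which processor steals next, but every thief must rob a nearest processor that has work to spare. Fix $k\geq2$ and a machine on which work can travel between any two processors. We show that under the best tie-breaking rule, the worst-case number of steals on a complete $k$-ary tree of height $h$ is $\Theta(h^\sigma)$, where $\sigma$ is an integer that we characterize in terms of walks in the machine. Round-robin tie-breaking attains this order, as does random tie-breaking in expectation. For a regular hierarchy with a fixed number $L$ of levels, in which each processor has $t_\ell$ others at distance $\ell$, the optimal number is $(1+o(1))\,t_1\cdots t_L(k-1)^L\binom hL$ as $h/\log P\to\infty$, where $P$ is the number of processors.
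\end{abstract}

\section{Introduction}

In work stealing, a processor that runs out of work becomes a \textit{thief} and takes work from a \textit{victim}. Victims are commonly selected in one of two ways. In \textit{global} selection, the thief treats all other processors alike. In \textit{local} selection, it prefers processors that are close to it, and it turns to distant ones either as a last resort or never. Local selection makes each steal cheaper. It may also make steals more numerous, because a thief keeps taking small pieces of nearby work while a large piece waits farther away.

Work stealing goes back to Burton and Sleep \cite{BS} and Halstead \cite{Hal}, and its global form is well understood. Blumofe and Leiserson \cite{BL} showed that with uniformly random victims, $P$ processors make $O(PT_\infty)$ steal attempts in expectation on a fully strict computation of span $T_\infty$. Sanders \cite{San} analyzed random victims for tree-shaped computations, and Kumar et al.\ \cite{KGV} compared the scalability of random, round-robin, and nearest-neighbor schemes. Local selection appears in hierarchical schedulers \cite{MIY,QW} and in a recent neighbor-only scheduler for meshes \cite{RCP}. Deters et al.\ \cite{DWXL} retain the bound $O(PT_\infty)$ under a local bias by still giving every victim probability $\Omega(1/P)$. For a scheduler in which a thief first tries to recover its own work, Suksompong et al.\ \cite{SLS} give, among other results, an upper bound on the number of steals that is quadratic in the span.

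Our starting point is the worst-case analysis of Leiserson, Schardl, and Suksompong \cite{LSS}. They proved that if one of $P$ processors starts with a complete $k$-ary tree of height $h$ and the others start with nothing, then the largest possible number of steals is
\begin{equation}\label{eq:lss}
\sum_{i=1}^{P-1}(k-1)^i\binom hi
\end{equation}
(their Theorem 3, with $b=1$ and $n=P-1$). Their adversary picks both the thief and the victim. The thief is determined by the durations of the tasks, which a scheduler does not control, but the victim is the scheduler's own choice. This raises a question that, to our knowledge, has not been studied: how much of (\ref{eq:lss}) remains if the adversary picks only the thieves, and each thief robs a nearest available victim?

This paper determines the order of growth for every fixed $k$ and every fixed machine on which work can travel between any two processors. With the best tie-breaking rule, the worst case is $\Theta(h^\sigma)$, where $\sigma$ is a combinatorial parameter that we call the \textit{shelter number} of the machine. Round-robin and random tie-breaking attain the exponent $\sigma$ without inspecting the trees. Some values of $\sigma$ are listed below; in a \textit{network}, only neighbors may be robbed.

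\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Machine & Exponent $\sigma$\\
\hline
all distances equal & $1$\\
regular hierarchy with $L$ levels & $L$\\
ring network & $P-2$\\
acyclic network & $1+{}$number of vertices of degree $\geq2$\\
network of maximum degree $\Delta$ & at least $(P-1)/\Delta$\\
strict order of preference at each processor & $P-1$\\
\hline
\end{tabular}
\end{center}

\noindent The first row is the only case with linear growth. For regular hierarchies we also find the leading constant, whereas for general machines our bounds match only up to a factor depending on the machine. As in \cite{LSS}, we count successful steals and allow tasks to take arbitrarily long, and we make no claim about running time.

Section \ref{sec:setting} describes the model, and Section \ref{sec:notation} collects notation. Section \ref{sec:hier} treats hierarchical machines. Section \ref{sec:general} passes to arbitrary machines and proves that the exponent is the shelter number. Section \ref{sec:shelter} bounds this number, evaluates it for several machines, and shows that it is hard to approximate. Section \ref{sec:conclusion} closes with open questions.

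\section{Setting}\label{sec:setting}

This section recalls the model of \cite{LSS} and adds distances to it.

Let $V$ be a set of $P\geq2$ processors. Each owns a possibly empty ordered rooted tree in which no node has exactly one child. A processor is \textit{loaded} if its tree has more than one node. When $u$ steals from a loaded processor $w\neq u$, it discards its own tree, which represents finishing that work, and takes the rightmost subtree of the root of $w$'s tree. If that root is left with one child, the root is removed. Thus a steal splits the victim's tree into two \textit{parts}, and every execution is finite.

A \textit{machine} $M$ specifies a distance $r_u(w)\in(0,\infty]$ for all $u\neq w$, and we put $r_u(u)=0$. Distances need not be symmetric or obey the triangle inequality. An infinite distance $r_u(w)$ means that $u$ may never rob $w$. The \textit{candidates} of $u$ are the loaded processors $w\neq u$ for which $r_u(w)$ is finite and as small as possible. Each step of an execution consists of two choices:
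\begin{enumerate}
\item The adversary \textit{calls} a processor $u$ that has a candidate.
\item The scheduler selects a candidate of $u$, and $u$ steals from it.
\end{enumerate}
Both sides may use the whole history. Suppose that processor $s$ starts with the tree $T$ and the others start with nothing. We write $\Psi(M,T,s)$ for the least $N$ such that some scheduler keeps the number of steals at most $N$ against every adversary. Our lower bounds hold for every sequence of choices by the scheduler, so they also hold for randomized schedulers with probability one.

As an example, let three processors $a,b,c$ lie on a path, so that $r_c(b)<r_c(a)$. Let $a$ start with a complete binary tree of height $h$. The adversary calls $b$ once, calls $c$ until $b$ is no longer loaded, and repeats. For $h=3$, the heights of the trees are
\[
(3,-,-),\ (2,2,-),\ (2,1,1),\ (2,0,0),\ (1,1,0),\ (1,0,0),\ (0,0,0).
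\]
The scheduler never has a choice, and there are $\binom{h+1}2$ steals. If the three processors are instead equidistant, Theorem \ref{thm:hierupper} below gives a scheduler with at most $2h$ steals.

\section{Notation}\label{sec:notation}

Here we fix our terms for machines and trees.

\subsection*{Machines}

A \textit{tier} of $u$ is a maximal nonempty set of other processors at the same finite distance from $u$. The largest size of a tier in the machine is denoted by $\Delta$.

A \textit{hop} $w\to u$, with \textit{tail} $w$ and \textit{head} $u$, is a pair with $0<r_u(w)<\infty$. A steal by $u$ from $w$ moves work along this hop. A \textit{walk} is a sequence of hops $x_0\to x_1\to\cdots\to x_n$, in which processors may repeat. We assume throughout that the machine is \textit{connected}, meaning that there is a walk from every processor to every other.

\subsection*{Trees}

The \textit{splitting depth} $\delta(T)$ is $0$ if $T$ has at most one node. Otherwise it is $1+\max\{\delta(T'),\delta(T'')\}$, where $T'$ and $T''$ are the two parts of $T$. A tree $T$ has at most $2^{\delta(T)}$ leaves. If $T$ has height $h$ and no node has more than $k$ children, then $\delta(T)\leq(k-1)h$.

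Fix $k\geq2$, and let $\KT(h)$ be the complete $k$-ary tree of height $h$. Each tree obtained from $\KT(h)$ by steals is a single node or consists of a root and between $2$ and $k$ copies of some $\KT(j)$. Moreover, $k-1$ steals from $\KT(j+1)$ hand over $k-1$ copies of $\KT(j)$ and leave one copy behind. This gives the following \textit{draining property}. Suppose that a tree obtained from $\KT(h)$ has at least $k^g$ leaves, and that its owner is robbed until it is no longer loaded. Then the stolen trees are all complete, and they include at least $k-1$ copies of $\KT(j)$ for each $0\leq j<g$.

We use the convention $\binom ni=0$ for $0\leq n<i$, and the identity
\begin{equation}\label{eq:hockey}
\sum_{j=0}^{n-1}\binom ji=\binom n{i+1}.
\end{equation}

\section{Hierarchical Machines}\label{sec:hier}

In this section, we find the asymptotic value of $\Psi$ on machines built from nested clusters, such as cores within sockets within servers. A recurrence gives an upper bound for all trees. An adversary strategy then shows that its leading term is correct for complete trees.

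Let $1=P_0<P_1<\cdots<P_L=P$, where each number divides the next. In a \textit{regular hierarchy}, $V$ is the only cluster of level $L$, and each cluster of level $\ell\geq1$ has $P_\ell$ processors and is partitioned into \textit{subclusters} of level $\ell-1$. The distance between two processors is the lowest level of a cluster containing both, and the \textit{level} of a steal is the distance between thief and victim. Each processor has $t_\ell=P_\ell-P_{\ell-1}$ others at distance $\ell$.

\subsection*{Recurrence}

A thief looks outside a cluster only when no other member is loaded. Right after such a steal, all the stealable work of the cluster therefore sits on one processor, and we can treat the cluster as a smaller machine that has just started. This suggests a definition.

\begin{definition}
An episode of a cluster $C$ is a run of consecutive steals in which no member of $C$ steals from outside $C$, and at whose start at most one member of $C$ is loaded. Its cost is the number of its steals that are made by members of $C$. Its depth is the largest splitting depth of a tree in $C$ at its start.
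\end{definition}

Consider an episode of a cluster $C$ of level $\ell\geq1$. For each subcluster $C'$, the level-$\ell$ steals by members of $C'$ cut it into episodes of $C'$. The first of these has cost zero unless $C'$ contains the initially loaded member of $C$. Hence the cost of the episode of $C$ is accounted for by
\begin{equation}\label{eq:decomp}
\parbox{0.85\textwidth}{one initial episode of a subcluster, the level-$\ell$ steals by members of $C$, and one episode of the thief's subcluster after each of these steals.}
\end{equation}

The \textit{greedy} scheduler selects a candidate whose tree has the largest splitting depth. Let $S_i$ denote the $i$th elementary symmetric polynomial.

\begin{theorem}\label{thm:hierupper}
On a regular hierarchy that starts with a single tree of splitting depth at most $H$, the greedy scheduler makes at most
\[
\sum_{i=1}^L S_i(t_1,\ldots,t_L)\binom Hi
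\]
steals.
\end{theorem}

\begin{proof}
Consider an episode of depth at most $H$ of a cluster $C$ of level $\ell\geq1$. No work enters $C$ during the episode, so every tree in $C$ has splitting depth at most $H$ throughout. We claim that for each $1\leq j\leq H$, members of $C$ make at most $t_\ell$ level-$\ell$ steals from trees of splitting depth $j$.

Take the first such steal, and let $C'$ be the subcluster of the thief. No other member of $C'$ is loaded, and the candidates are the loaded members of $C\setminus C'$. By the greedy choice, after this steal every tree in $C$ has splitting depth at most $j$. Equality can hold only for the $t_\ell-1$ members of $C\setminus C'$ other than the victim. Any tree created in $C$ later in the episode is a part of a tree in $C$, so its splitting depth is below $j$. The claim follows.

By (\ref{eq:decomp}) and induction on $\ell$, the cost of the episode is at most $F_\ell(H)$, where $F_0=0$ and
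\[
F_\ell(H)=F_{\ell-1}(H)+t_\ell\sum_{j=0}^{H-1}\bigl(1+F_{\ell-1}(j)\bigr).
\]
We have $S_i(t_1,\ldots,t_\ell)=S_i(t_1,\ldots,t_{\ell-1})+t_\ell S_{i-1}(t_1,\ldots,t_{\ell-1})$. Together with (\ref{eq:hockey}), this shows by induction that $1+F_\ell(H)=\sum_{i=0}^\ell S_i(t_1,\ldots,t_\ell)\binom Hi$. The whole execution is an episode of $V$, so it has at most $F_L(H)$ steals. \qed
\end{proof}

\subsection*{Complete $k$-ary Trees}

The recurrence indicates what the adversary should do. It should place a large tree on every processor of a cluster, and then let one subcluster consume these trees a piece at a time. The scheduler can prevent the first stage from succeeding, but only by making many steals.

\begin{lemma}\label{lem:hierlower}
Let $c\geq1$ be an integer, let $C$ be a cluster of level $\ell$, and let $h\geq\ell c$. Suppose that one member of $C$ owns $\KT(h)$ and no other member is loaded. Then the adversary can force at least
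\[
\min\left\{k^c,\ t_1\cdots t_\ell(k-1)^\ell\binom{h-\ell c}{\ell}\right\}-1
\]
steals, using only thieves and victims in $C$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. There is nothing to prove if $\ell=0$ or $h=\ell c$. Otherwise let $g=h-c\geq1$, and call a tree \textit{large} if it has at least $k^g$ leaves.

As long as some members of $C$ own large trees and others do not, the adversary calls one of the latter. The victim is in $C$, because the owner of a large tree is loaded. No large tree is discarded in this stage. Each of the $k^c$ subtrees of height $g$ in $\KT(h)$ therefore stays inside a large tree until a steal splits that very subtree. If the stage ends with no large tree, then at least $k^c$ steals have occurred, and we are done.

Otherwise every member of $C$ owns a large tree. Fix a subcluster $C'$ and a processor $u\in C'$. While some member of $C\setminus C'$ is loaded, the adversary calls $u$ until it robs a processor outside $C'$. All of these victims are in $C$. Now $u$ owns some $\KT(j)$, and no other member of $C'$ is loaded. If $j\geq(\ell-1)c$, the adversary applies the induction hypothesis to $C'$ before it continues.

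If one of these applications, together with the steal preceding it, yields at least $k^c$ steals, we are done. If none does, the second term of the minimum applies to each. By the draining property for the $t_\ell$ members of $C\setminus C'$, the number of steals is then at least
\[
t_\ell(k-1)\sum_{j=(\ell-1)c}^{g-1}t_1\cdots t_{\ell-1}(k-1)^{\ell-1}\binom{j-(\ell-1)c}{\ell-1},
\]
which equals $t_1\cdots t_\ell(k-1)^\ell\binom{h-\ell c}\ell$ by (\ref{eq:hockey}). \qed
\end{proof}

The two bounds agree asymptotically, even if the machine grows with the tree.

\begin{theorem}\label{thm:hier}
Fix $k\geq2$ and $L\geq1$. For regular hierarchies $M$ with $L$ levels and any starting processor $s$, we have
\[
\Psi(M,\KT(h),s)=(1+o(1))\,t_1\cdots t_L(k-1)^L\binom hL\qquad\text{as }h/\log P\to\infty.
\]
\end{theorem}

\begin{proof}
Since every $t_\ell\geq1$, we have $S_i(t_1,\ldots,t_L)\leq\binom Li t_1\cdots t_L$. The term $i=L$ thus dominates in Theorem \ref{thm:hierupper} with $H=(k-1)h$, which gives the upper bound. For the lower bound, apply Lemma \ref{lem:hierlower} to $V$ with $c=\lceil L\log_k(Pkh)\rceil$. Then $k^c\geq(Pkh)^L$, so the second term is the minimum, and $c=o(h)$. \qed
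\end{proof}

Each level of a hierarchy thus contributes one factor of $h$. The next section identifies what takes the place of the levels on other machines.

\section{Arbitrary Machines}\label{sec:general}

We now drop all assumptions on the machine other than connectivity. We define its shelter number $\sigma$ and show that the adversary can force $\Omega(h^\sigma)$ steals. We then prove a matching upper bound for two simple schedulers.

\subsection*{Shelter Number}

In the example of Section \ref{sec:setting}, the adversary succeeds because the tree of $a$ is safe while $c$ robs $b$. More generally, suppose that work can be sent from a processor along a walk without any later thief being able to touch that processor. Then the rest of the walk can be replayed once for each piece of that processor's tree.

\begin{definition}
A hop $w\to u$ exposes a processor $v$ if $r_u(v)\leq r_u(w)$. A hop of a walk is sheltered if no later hop of the walk exposes its tail. The shelter number $\sigma=\sigma(M)$ is the largest number of sheltered hops in a walk.
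\end{definition}

A steal exposes whatever its hop exposes. For a walk or a sequence of steals $X$, let $E(X)$ be the set of processors exposed by at least one of its members.

Every hop exposes its own head and tail. The tails of the sheltered hops of a walk are therefore distinct, and they differ from its final processor. The last hop of a walk is always sheltered. Hence $1\leq\sigma\leq P-1$. Adding hops at the front of a walk keeps sheltered hops sheltered, so by connectivity a walk with $\sigma$ sheltered hops can be started at any processor.

\subsection*{Lower Bound}

The next theorem recovers formula (\ref{eq:lss}) with the number of sheltered hops in place of $P-1$. Each unsheltered hop costs the adversary one unit of height.

\begin{theorem}\label{thm:lower}
Let $W$ be a walk from $s$ with $d$ sheltered and $m$ unsheltered hops. Suppose that $s$ owns $\KT(h)$ with $h\geq m$, and that the other processors own arbitrary trees. Then the adversary can force at least
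\[
\sum_{i=1}^d(k-1)^i\binom{h-m}i
\]
steals, without changing the tree of any processor outside $E(W)$.
\end{theorem}

\begin{proof}
We use induction on the number of hops, the case of no hops being trivial. Let $s\to u$ be the first hop of $W$, and let $W'$ be the rest of $W$.

When $s$ is loaded, the adversary can perform a \textit{pull}: it calls $u$ repeatedly until $u$ robs $s$. These calls are legal. Each victim is at most as far from $u$ as $s$ is, so it is exposed by $s\to u$. The pull ends because executions are finite.

Suppose that the first hop is not sheltered. Then $h\geq m\geq1$, and one pull gives $u$ the tree $\KT(h-1)$. The walk $W'$ has $d$ sheltered and $m-1$ unsheltered hops, so the induction hypothesis gives the bound.

Suppose now that the first hop is sheltered, so that $s\notin E(W')$. The adversary pulls until $s$ is no longer loaded. After each pull that delivers $\KT(j)$ with $j\geq m$, it runs the strategy for $W'$, which does not change the tree of $s$. By the draining property and (\ref{eq:hockey}), the number of steals is at least
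\[
(k-1)\sum_{j=m}^{h-1}\left(1+\sum_{i=1}^{d-1}(k-1)^i\binom{j-m}i\right)=\sum_{i=1}^{d}(k-1)^i\binom{h-m}i,
\]
as claimed. \qed
\end{proof}

\subsection*{Upper Bound}

An arbitrary execution need not follow a single walk, and it may move many trees around at once. We show that a walk with many sheltered hops can nevertheless be extracted from any long execution, provided that the scheduler does not pass over the same work too often. Like the delay-sequence argument of \cite{BL}, the proof traces a late piece of work back in time. We do this for one piece per processor, and then recurse into an interval in which none of these pieces is exposed.

\begin{definition}
A steal threatens a leaf if, just before the steal, the leaf belongs to the tree of a loaded processor that the steal exposes. The delay of an execution is the largest number of steals that threaten any one leaf.
\end{definition}

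\begin{lemma}\label{lem:extract}
An execution with delay $D$ has fewer than $(PD+1)^\sigma$ steals.
\end{lemma}

\begin{proof}
Let $Q=PD+1$. We prove the following statement by induction on $i$; the case $i=\sigma$ gives the lemma.

\begin{quote}
If $J$ is a run of at least $Q^i$ consecutive steals, then some walk $W$ starts at the victim of a steal in $J$, has at least $i+1$ sheltered hops, and satisfies $E(W)\subseteq E(J)$.
\end{quote}

For $i=0$, take the hop of any steal in $J$. Now let $i\geq1$. For each processor $z$ that is robbed in $J$, choose a leaf $\lambda_z$ of the tree that $z$ owns just before the last steal from $z$ in $J$. Mark the steals of $J$ that threaten a chosen leaf. At most $PD=Q-1$ steals are marked, and the others form at most $Q$ runs. Since $Q(Q^{i-1}-1)+(Q-1)<Q^i$, some unmarked run $J'$ has at least $Q^{i-1}$ steals.

By the induction hypothesis, there is a walk $W'$ with at least $i$ sheltered hops and $E(W')\subseteq E(J')$ that starts at a processor $z$ robbed in $J'$. The last steal from $z$ in $J$ threatens $\lambda_z$. It is thus marked, and it comes after $J'$. Since the tree containing a leaf can only shrink, $\lambda_z$ belongs to a loaded processor throughout $J'$.

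Let $v$ be the owner of $\lambda_z$ at the start of $J'$. The first steal of $J'$ is unmarked, so it does not expose $v$, and hence it does not change the tree of $v$. The same then holds for the second steal, and so on. Therefore $v\notin E(J')$. In particular, $v\notin E(W')$ and $v\neq z$.

After $J'$, steals of $J$ carry $\lambda_z$ from $v$ to $z$. Their hops form a walk $X$ from $v$ to $z$, whose first hop exposes $v$. Let $w\to u$ be the last hop of $X$ that exposes $v$. We have $u\neq v$, since otherwise $X$ would continue with a hop whose tail is $v$. Hence $0<r_u(v)\leq r_u(w)<\infty$. It follows that $v\to u$ is a hop, and that everything it exposes is exposed by $w\to u$.

Let $W$ consist of $v\to u$, the hops of $X$ after $w\to u$, and $W'$. The first hop of $W$ is sheltered, and the sheltered hops of $W'$ remain sheltered. Moreover, $v$ is robbed in $J$ and $E(W)\subseteq E(J)$. \qed
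\end{proof}

It remains to keep the delay small. The \textit{round-robin} scheduler selects the candidate that the thief has robbed least recently, with candidates that it has never robbed coming first. The \textit{random} scheduler selects a candidate uniformly at random.

\begin{theorem}\label{thm:upper}
Suppose that a connected machine starts with a single tree of splitting depth at most $H$. The following hold against every adversary.
\begin{enumerate}
\item The round-robin scheduler makes fewer than $(P^2\Delta H+1)^\sigma$ steals.
\item For every integer $x\geq0$, with probability at least $1-e^{-x}$, the random scheduler makes fewer than $(P\Delta(3H+2x)+1)^\sigma$ steals.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a leaf $\lambda$. If a steal threatens $\lambda$, then the owner of $\lambda$ is either the thief or one of its candidates. Call such a steal a \textit{hit} if the owner is the thief or the victim. A hit discards or splits the tree containing $\lambda$, so $\lambda$ is never threatened after $H$ hits.

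Consider the round-robin scheduler. Until the next hit, $\lambda$ stays with one owner $v$. Suppose that in this period $u$ threatens $\lambda$ by robbing $w\neq v$. Then $w$ is in the same tier of $u$ as $v$, and for the rest of the period $u$ prefers $v$ to $w$. The period therefore contains at most $(P-1)(\Delta-1)+1\leq P\Delta$ threats, including the hit that ends it. The delay is at most $P\Delta H$, and Lemma \ref{lem:extract} gives the first bound.

Consider the random scheduler. All candidates are equally far from the thief, so whether a steal threatens $\lambda$ is decided before the victim is drawn. Given the past, each threat is thus a hit with probability at least $1/\Delta$. Let $Y_i=1$ if the $i$th threat to $\lambda$ is a hit or does not exist, and let $Y_i=0$ otherwise. Conditioning on one term at a time gives
\[
\mathbb{E}\bigl[2^{-(Y_1+\cdots+Y_n)}\bigr]\leq\left(1-\frac1{2\Delta}\right)^n\leq e^{-n/(2\Delta)}.
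\]
If $\lambda$ is threatened more than $n$ times, then $Y_1+\cdots+Y_n<H$. By Markov's inequality, this has probability at most $2^He^{-n/(2\Delta)}$. Take $n=\Delta(3H+2x)$ and sum over the at most $2^H$ leaves. The delay exceeds $n$ with probability at most $4^He^{-3H/2-x}\leq e^{-x}$, and Lemma \ref{lem:extract} gives the second bound. \qed
\end{proof}

Combining the two theorems, we obtain our main result.

\begin{corollary}\label{cor:main}
Fix a connected machine $M$, a processor $s$, and $k\geq2$. As $h\to\infty$,
\[
\Psi(M,\KT(h),s)=\Theta\bigl(h^{\sigma(M)}\bigr).
\]
On every tree of height at most $h$ with at most $k$ children per node, the round-robin scheduler makes $O(h^{\sigma(M)})$ steals, and the random scheduler makes $O(h^{\sigma(M)})$ steals in expectation.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower} to a fixed walk from $s$ with $\sigma$ sheltered hops, and apply Theorem \ref{thm:upper} with $H=(k-1)h$. The expectation is bounded by summing the tail bound over $x$. \qed
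\end{proof}

A comparison with Theorem \ref{thm:hier} shows that a regular hierarchy with $L$ levels has $\sigma=L$. On these machines, the random scheduler loses only a factor that is independent of $P$.

\begin{corollary}
On a regular hierarchy that starts with a single tree of splitting depth at most $H$, where $H\geq1$, the random scheduler makes $O(t_1\cdots t_LH^L)$ steals in expectation. The implied constant depends only on $L$.
\end{corollary}

\begin{proof}
Let $D_\ell$ be the largest number of level-$\ell$ steals that threaten one leaf. Such a steal has at most $t_\ell$ candidates. The calculation in the proof of Theorem \ref{thm:upper}, restricted to these steals, shows that with probability at least $1-Le^{-x}$ we have $D_\ell\leq t_\ell(3H+2x)$ for all $\ell$.

Consider the level-$\ell$ steals by members of a level-$\ell$ cluster $C$ during one episode of $C$. Each of them exposes all of $C$. Since no work enters $C$ during the episode, they all threaten any leaf of the tree split by the last of them. There are thus at most $D_\ell$ of them. By (\ref{eq:decomp}) and induction, the execution has fewer than $\prod_{\ell=1}^L(1+D_\ell)$ steals. Summing over $x$ finishes the proof. \qed
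\end{proof}

The order of growth of the number of steals is now a property of the machine alone. We turn next to that property.

\section{Tier Sizes and Networks}\label{sec:shelter}

In this section, we show that small tiers force a large shelter number. We then evaluate the shelter number for rings and acyclic networks, and we prove that it is hard to approximate on general networks.

\subsection*{Tier Sizes}

A walk with many sheltered hops can be built greedily from its end, by exposing as few new processors as possible in each round. Call a machine \textit{flat} if every processor has a single tier consisting of all the others.

\begin{theorem}\label{thm:tiers}
Every connected machine satisfies $\sigma\geq\lceil(P-1)/\Delta\rceil$, and $\sigma=1$ holds exactly when the machine is flat. For all $1\leq q<P$, some connected machine with $\Delta\leq q$ has $\sigma\leq\lceil P/q\rceil$.
\end{theorem}

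\begin{proof}
Fix a processor $z$, and let $W$ be the walk at $z$ with no hops. We extend $W$ at the front in rounds, writing $B=\{z\}\cup E(W)$ for the current walk.

While $B\neq V$, take a walk $y_0\to y_1\to\cdots\to y_n$ with the fewest hops from $V\setminus B$ to the start of $W$. We may choose $y_0$ so that it minimizes $r_{y_1}$ on $V\setminus B$. By the minimality of $n$, the processors $y_1,\ldots,y_n$ lie in $B$, and no hop leads from $V\setminus B$ to any of $y_2,\ldots,y_n$. The hops after the first therefore expose only members of $B$. Attach this walk to the front of $W$. The hop $y_0\to y_1$ is sheltered, and every new member of $B$ lies in the tier of $y_1$ that contains $y_0$. Each round thus adds a sheltered hop and enlarges $B$ by between $1$ and $\Delta$ processors, which proves the inequality.

After the first round, $B$ consists of $z$ and its nearest tier. If the machine is not flat, we can choose $z$ so that a second round occurs. If it is flat, every hop exposes $V$, and only the last hop of a walk is sheltered.

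Finally, partition $V$ into blocks $V_1,\ldots,V_{\lceil P/q\rceil}$ of size at most $q$, and let $r_u(w)=j$ for $w\in V_j\setminus\{u\}$. A hop with its tail in $V_j$ exposes all of $V_j$, so each block contains the tail of at most one sheltered hop of a walk. \qed
\end{proof}

A consequence is that (\ref{eq:lss}) does not depend on a malicious choice of victims. It is already reached when each thief scans the other processors in a fixed order, whatever the orders are.

\begin{corollary}
If all distances are finite and $\Delta=1$, then there is a processor $s$ such that for all $k\geq2$ and $h\geq0$,
\[
\Psi(M,\KT(h),s)=\sum_{i=1}^{P-1}(k-1)^i\binom hi.
\]
\end{corollary}

\begin{proof}
The construction above has $P-1$ rounds, each with $n=1$. It produces a walk with $P-1$ sheltered hops and no others. Theorem \ref{thm:lower} gives the lower bound for the start $s$ of this walk, and (\ref{eq:lss}) is the upper bound. \qed
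\end{proof}

\subsection*{Networks}

The \textit{network} of a connected undirected graph on $V$ is the machine with distance $1$ between neighbors and $\infty$ between other pairs. Here $\Delta$ is the maximum degree, and a hop exposes its head and the neighbors of its head. Theorem \ref{thm:tiers} shows that every network of bounded degree has $\sigma=\Theta(P)$. For instance, a two-dimensional mesh has $\sigma\geq(P-1)/4$. Allowing more distant victims as a fallback cannot lower the exponent, since the hops of the network still expose the same sets.

For networks, the shelter number is related to the Z-Grundy domination number of Bre\v{s}ar et al.\ \cite{Bre}. This is the greatest length of a vertex sequence in which each vertex has a neighbor outside the closed neighborhoods of its predecessors. The heads of the sheltered hops of a walk, read backward, form such a sequence.

Every hop along an induced path is sheltered. If an induced path with $h$ edges starts at $s$, then Theorem \ref{thm:lower} gives $\Psi(M,\KT(h),s)=k^h-1$, so that every possible split takes place.

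\begin{theorem}\label{thm:networks}
A ring with $P\geq3$ has $\sigma=P-2$. An acyclic network with $I$ vertices of degree at least $2$ has $\sigma=I+1$.
\end{theorem}

\begin{proof}
A ring contains an induced path with $P-2$ edges. Conversely, the last hop of a walk exposes three processors, and the tails of the other sheltered hops are distinct and avoid these three.

In any network, the sheltered hops of a walk have distinct heads, because hops with the same head expose the same set. If a sheltered hop $w\to u$ is not last, the next hop leads to a neighbor of $u$ other than $w$, so $u$ has degree at least $2$. Hence $\sigma\leq I+1$.

In an acyclic network, run the construction of Theorem \ref{thm:tiers} from a vertex $z$ of degree $1$. Let $U$ be the set of heads $y_1$ chosen so far, the first of which is $z$. After each round, $B$ consists of $U$ and its neighbors. Each new head lies in $B$, so $U$ stays connected, and at the end every vertex is in $U$ or adjacent to it. Such a set contains every cut vertex, and every vertex of degree at least $2$ is a cut vertex. Since $U$ also contains $z$, there are at least $I+1$ rounds. \qed
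\end{proof}

Additional links can make a network much worse. A star with $P\geq3$ has $\sigma=2$, but joining its outer vertices by a path creates an induced path with $P-2$ edges, so that $\sigma\geq P-2$.

\subsection*{Hardness}

When the adversary also picks the victims, the maximum number of steals can be computed in polynomial time \cite{LSS}. In our setting, even the exponent is hard to estimate.

\begin{theorem}
For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the shelter number of a network within a factor of $P^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Zuckerman \cite{Zuc} proved that for every $\eta>0$, it is NP-hard to approximate the clique number of an $n$-vertex graph within $n^{1-\eta}$. By complementation, the same holds for the independence number $\alpha$. Given a graph $G$ on $n$ vertices, attach a new vertex $v'$ to each vertex $v$, and join all the new vertices to each other. The resulting graph $G'$ is connected, has $P=2n$ vertices, and satisfies $\alpha(G')\leq\alpha(G)+1$.

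Let $\{a_1,\ldots,a_q\}$ be independent in $G$. In the walk
\[
a_1\to a_1'\to a_2'\to a_2\to a_2'\to a_3'\to\cdots\to a_q\to a_q',
\]
each hop $a_i\to a_i'$ is sheltered. Hence the network of $G'$ has $\sigma\geq\alpha(G)$.

Conversely, let $v_1,\ldots,v_d$ be the tails of the sheltered hops of a walk, in order. If $j\geq i+2$, then $v_j$ is the head of a hop that comes after the $i$th sheltered hop, so $v_j$ is not adjacent to $v_i$. Thus $v_1,v_3,v_5,\ldots$ are independent, and $\sigma\leq2\alpha(G')\leq4\alpha(G)$. An approximation of $\sigma$ within $P^{1-\varepsilon}$ would give one of $\alpha(G)$ within $8n^{1-\varepsilon}$, which is at most $n^{1-\varepsilon/2}$ for large $n$. \qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that when an adversary picks the thieves and each thief robs a nearest victim, the optimal worst-case number of steals on a fixed connected machine grows like the height of a complete tree raised to the shelter number. For regular hierarchies we have also found the leading constant. Two questions remain:

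\begin{itemize}
\item For general machines, Theorems \ref{thm:lower} and \ref{thm:upper} differ by a large factor depending on the machine. Does $\Psi(M,\KT(h),s)/h^\sigma$ always converge, and can its limit be read off from $M$?
\item Our adversary picks each thief after seeing the earlier victims. How many steals does the random scheduler make in expectation if the order of the thieves must be fixed in advance?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BL} Robert D. Blumofe and Charles E. Leiserson. Scheduling multithreaded computations by work stealing. \emph{Journal of the ACM}, 46(5):720--748, 1999.

\bibitem{Bre} Bo\v{s}tjan Bre\v{s}ar, Csilla Bujt\'as, Tanja Gologranc, Sandi Klav\v{z}ar, Ga\v{s}per Ko\v{s}mrlj, Bal\'azs Patk\'os, Zsolt Tuza, and M\'at\'e Vizer. Grundy dominating sequences and zero forcing sets. \emph{Discrete Optimization}, 26:66--77, 2017.

\bibitem{BS} F. Warren Burton and M. Ronan Sleep. Executing functional programs on a virtual tree of processors. In \emph{Conference on Functional Programming Languages and Computer Architecture}, pages 187--194, 1981.

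\bibitem{DWXL} Justin Deters, Jiaye Wu, Yifan Xu, and I-Ting Angelina Lee. A NUMA-aware provably-efficient task-parallel platform based on the work-first principle. arXiv:1806.11128, 2018.

\bibitem{Hal} Robert H. Halstead, Jr. Implementation of Multilisp: Lisp on a multiprocessor. In \emph{ACM Symposium on LISP and Functional Programming}, pages 9--17, 1984.

\bibitem{KGV} Vipin Kumar, Ananth Y. Grama, and Nageshwara Rao Vempaty. Scalable load balancing techniques for parallel computers. \emph{Journal of Parallel and Distributed Computing}, 22(1):60--79, 1994.

\bibitem{LSS} Charles E. Leiserson, Tao B. Schardl, and Warut Suksompong. Upper bounds on number of steals in rooted trees. \emph{Theory of Computing Systems}, 58(2):223--240, 2016. arXiv:1706.03184.

\bibitem{MIY} Seung-Jai Min, Costin Iancu, and Katherine Yelick. Hierarchical work stealing on manycore clusters. In \emph{Conference on Partitioned Global Address Space Programming Models (PGAS)}, 2011.

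\bibitem{QW} Jean-No\"el Quintin and Fr\'ed\'eric Wagner. Hierarchical work-stealing. In \emph{Euro-Par 2010}, pages 217--229, 2010.

\bibitem{RCP} Mia Reitz, Dorian Chenet, and Jonas Posner. Work stealing for the 2D-mesh topology of satellite constellations in low Earth orbit. arXiv:2606.13329, 2026.

\bibitem{San} Peter Sanders. Asynchronous random polling dynamic load balancing. In \emph{International Symposium on Algorithms and Computation (ISAAC)}, 1999.

\bibitem{SLS} Warut Suksompong, Charles E. Leiserson, and Tao B. Schardl. On the efficiency of localized work stealing. \emph{Information Processing Letters}, 116(2):100--106, 2016.

\bibitem{Zuc} David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
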